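# RESTORING THE CONVERGENCE OF SOLUTION SETS IN SET OPTIMIZATION WITH THE MINKOWSKI DIFFERENCE ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ansari, Hussain and Sharma stated a Painlevé–Kuratowski convergence theorem for the $ml$-minimal and weak $ml$-minimal solutions of perturbed set optimization problems. We show that its upper half is false, and we prove a corrected theorem under weaker structural hypotheses. The decision space is finite-dimensional. The limit objective is continuous and compact-valued on a closed set, its level sets are connected, and its strict minimal solutions are dense among the minimal ones. The perturbed problems have closed convex values, connected level sets, and a minimal solution in each bounded level set. Given a bound $\delta_n\to0$ for the data error and a number $\kappa>2$, we enlarge each perturbed value by a ball of radius at most $\kappa\delta_n$, determined by the data. Both solution sets of the enlarged problems converge to the closure of the original minimal solution set. For continuous radii, the threshold $2$ is sharp. For uniform perturbations in arbitrary normed spaces, we obtain Hausdorff error bounds under a domination property, together with a corresponding lower bound. We also show that finite dimensionality cannot be omitted from the convergence theorem.

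**Keywords.** Minkowski difference; Painlevé–Kuratowski convergence; Regularization; Set optimization problems.

## 1. Introduction

In a set optimization problem, the values of a set-valued objective are compared by an order relation between sets [1]. Since the data are rarely known exactly, one asks whether the solutions of approximate problems approach those of the original problem. For vector optimization, this question was treated by Attouch and Riahi [2] and by Lucchetti and Miglierina [3], among others.

For the set less relations, Gutiérrez *et al.* [4] and Karuna and Lalitha [5] proved external and internal stability theorems. Han *et al.* [6] obtained Painlevé–Kuratowski convergence under convexity, and Han [7] replaced convexity by cone-quasiconnectedness. More recent work deals with general ordering sets [8, 9] and with approximate weak solutions under cone sequential compactness [10].

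Karaman *et al.* [11] used the Minkowski difference to define partial orders on bounded sets. Semicontinuity of the corresponding solution mappings was studied in [12, 13]. The work closest to ours is that of Ansari, Hussain and Sharma [14]. Their main result, Theorem 4.2, asserts that the $ml$-minimal and weak $ml$-minimal solution sets converge under Lipschitz and quasiconnectedness assumptions.

That assertion cannot be kept as it stands. Under its hypotheses, every feasible point may solve every perturbed problem although the limit problem has a unique solution. The limit solution set may also fail to be closed. Our aim is to recover the convergence by a change of the perturbed objective that is of the same order as the data error. We prove the following.

- The lower half of [14, Theorem 4.2] holds without its Lipschitz and convexity assumptions, and with weaker connectedness and strictness assumptions. If an error bound $\delta_n\to0$ is known, explicit subsets of the perturbed feasible sets converge to the closure of the solution set, with no structural assumption on the perturbed problems (Theorem 4.1).
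- If the perturbed problems have closed convex values, connected level sets and minimal solutions in their bounded level sets, then enlarging their values by at most $\kappa\delta_n$, with $\kappa>2$, makes both exact solution sets converge to that closure (Theorem 4.2). This fails for continuous radii when $\kappa<2$ (Proposition 4.1). For compact problems with a strict midpoint property and finite-dimensional image space, a closed-form enlargement is available (Theorem 4.3).
- For uniform perturbations of a problem whose level sets all contain minimal solutions, the construction gives Hausdorff error bounds in any normed space (Theorem 5.1). In contrast, in an infinite-dimensional Banach space no method converges for all Lipschitz, strictly $ml$-quasiconnected problems (Theorem 5.2).

Several ingredients come from earlier work. Trapping a connected level set inside a sphere is the device of [7, 14]. Regularization of Pareto sets is a classical subject in vector optimization; see Molodtsov [15] and Nefedov [16]. Lemma 3.1 is a finite form of Ekeland's principle [17], whose stability was studied in [2]. The link between regularizability and descriptive set theory is due to Vinokurov; see [18].

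Section 2 contains the notation and the counterexamples. Section 3 introduces a measure of the data error and two constructions. The convergence theorems are proved in Section 4, and Section 5 treats general normed spaces.

## 2. Preliminaries

Let $X$ and $Y\ne\{\mathbf 0\}$ be real normed spaces with closed unit balls $\mathbb B_X$ and $\mathbb B_Y$. Let $K\subseteq Y$ be a closed convex pointed cone with nonempty interior, and let $\mathscr B(Y)$ be the family of nonempty bounded subsets of $Y$. We write $H$ for the Hausdorff distance and put $d(x,\emptyset)=\inf\emptyset=+\infty$. For sets $A_n\subseteq X$, define the closed sets
$$\mathrm{Li}A_n=\{x:d(x,A_n)\to0\},\qquad \mathrm{Ls}A_n=\{x:\liminf_n d(x,A_n)=0\}.$$
We write $A_n\xrightarrow{PK}A$ if both are equal to $A$.

**Definition 2.1.** [11] For nonempty $A,B\subseteq Y$, write $A\preceq B$ if $B-k\subseteq A$ for some $k\in K$. Write $A\prec B$ if this holds for some $k\in\mathrm{int}K$.

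These are the relations $\preceq_K^{ml}$ and $\prec_K^{ml}$ of [14]. For $A\in\mathscr B(Y)$, the inclusion $A-k\subseteq A$ forces $k=\mathbf 0$. Hence $\preceq$ is a partial order on $\mathscr B(Y)$, and $A\prec A$ never holds there.

A *problem* is a pair $(F,S)$ with $\emptyset\ne S\subseteq X$ and $F:S\to\mathscr B(Y)$. Its *level sets* are
$$Q(x)=\{u\in S:F(u)\preceq F(x)\},\qquad x\in S.$$

**Definition 2.2.** A point $x\in S$ is

(a) a *minimal solution* if $F(u)=F(x)$ for all $u\in Q(x)$;

(b) a *weak minimal solution* if no $u\in S$ satisfies $F(u)\prec F(x)$;

(c) a *strict minimal solution* if $Q(x)=\{x\}$.

The sets of points in (a) and (b) are denoted by $E(F,S)$ and $W(F,S)$. Strict minimal solutions are minimal, and $E(F,S)\subseteq W(F,S)$.

**Definition 2.3.** [14] Let $S$ be arcwise connected. The mapping $F$ is *$ml$-quasiconnected* if, for each nonempty $A\subseteq Y$, any two distinct points $u,v\in S$ with $F(u)\preceq A$ and $F(v)\preceq A$ are joined by a path $\gamma:[0,1]\to S$ with $F(\gamma(\lambda))\preceq A$ for $0<\lambda<1$. It is *strictly $ml$-quasiconnected* if the path can be chosen with $F(\gamma(\lambda))\prec A$ for $0<\lambda<1$.

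For $A,B\in\mathscr B(Y)$, put
$$\sigma(A,B)=\inf\{\varepsilon>0:A+\varepsilon\mathbb B_Y\preceq B\},\qquad \Delta(A,B)=\max\{\sigma(A,B),\sigma(B,A)\}.$$
Then $\Delta\le H$. Continuity of a set-valued mapping will always refer to $\Delta$. The *relaxed level sets* are
$$Q^\varepsilon(x)=\{u\in S:\sigma(F(u),F(x))\le\varepsilon\}\supseteq Q(x).$$
For problems $(F_n,S_n)$, $n\ge0$, with $S_0=S$, we use the notation $E_n$, $W_n$, $Q_n$ and $Q_n^\varepsilon$.

**Lemma 2.1.** *Let $A,A',B,B',C\in\mathscr B(Y)$.*

(a) *$\sigma(A,C)\le\sigma(A,B)+\sigma(B,C)$. Consequently, $|\sigma(A,B)-\sigma(A',B')|\le\Delta(A,A')+\Delta(B,B')$.*

(b) *If $A$ is compact and $\sigma(A,B)=0$, then $A\preceq B$.*

(c) *If $t'\ge0$ and $\sigma(A,B)<t-t'$, then $A+t\mathbb B_Y\prec B+t'\mathbb B_Y$.*

*Proof.* (a) If $B-k\subseteq A+\varepsilon\mathbb B_Y$ and $C-k'\subseteq B+\varepsilon'\mathbb B_Y$, then $C-k-k'\subseteq A+(\varepsilon+\varepsilon')\mathbb B_Y$.

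(b) Choose $k_j\in K$ with $B-k_j\subseteq A+j^{-1}\mathbb B_Y$. For a fixed $b\in B$ we have $d(k_j,b-A)\to0$. Thus a subsequence of $(k_j)$ converges to some $k\in K$, and $B-k\subseteq A$.

(c) Choose $\varepsilon\in(0,t-t')$ and $k\in K$ with $B-k\subseteq A+\varepsilon\mathbb B_Y$. Take $e\in\mathrm{int}K$ with $\|e\|\le t-t'-\varepsilon$. Then $B+t'\mathbb B_Y-(k+e)\subseteq A+t\mathbb B_Y$. □

**Lemma 2.2.** *Let $S$ be closed and let $F$ be continuous with compact values.*

(a) *Every level set is closed, and every compact level set meets $E(F,S)$.*

(b) *If $\dim X<\infty$, $Q(x)$ is connected and $x$ lies in an open ball $U$, then $Q(x)$ meets $\partial U$ or $E(F,S)\cap U$.*

*Proof.* Closedness follows from Lemma 2.1(a) and (b). Let $Q(x)$ be compact. A chain of level sets contained in $Q(x)$ has a common point $v$, and $Q(v)$ lies in each member of the chain. By Zorn's lemma, $Q(x)$ contains a level set $Q(z)$ that is minimal for inclusion. If $u\in Q(z)$, then $Q(u)=Q(z)$, so $F(u)=F(z)$ by antisymmetry. This proves (a).

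In (b), if $Q(x)$ misses $\partial U$, then it lies in $U$. It is therefore compact, and (a) applies. □

**Lemma 2.3.** (Rådström [19]) *If $A\subseteq Y$ is closed and convex, $C\in\mathscr B(Y)$ and $B+C\subseteq A+C$, then $B\subseteq A$.*

Theorem 4.2 of [14] asserts that $E_n\xrightarrow{PK}E_0$ and $W_n\xrightarrow{PK}W_0$ under the following hypotheses, which we call (AHS).

- $\dim X<\infty$, and $S$, $S_n$ are arcwise connected subsets of a set $\Omega$ on which all the mappings are defined.
- On $S$, the mapping $F_0$ is compact-valued, strictly $ml$-quasiconnected, locally Lipschitz and weak$^\#$ locally $(-K)$-Lipschitz.
- $S_n$ is closed, and $F_n$ is locally Lipschitz and $ml$-quasiconnected on $S_n$ with closed convex values.
- The level sets of $(F_n,S_n)$ contain minimal solutions.
- $S_n\xrightarrow{PK}S$ and $\sup_{x\in\Omega}\Delta(F_n(x),F_0(x))\to0$.

The last limit is the $Cml$-convergence of [14]. As in the proofs there, the Lipschitz property of $F_0$ at points of $S$ is understood relative to $\Omega$. The weak$^\#$ condition holds for every compact-valued mapping that is Lipschitz for $H$.

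**Example 2.1.** Let $X=Y=\mathbb R$, $K=\mathbb R_+$ and $\Omega=S=S_n=[0,1]$. For $\delta_n\in(0,1/2)$ with $\delta_n\to0$, put
$$F_0(x)=x+[-1,1],\qquad F_n(x)=x+\big(1+\delta_n(2x-1)\big)[-1,1].$$
Note that $[a,b]\preceq[c,d]$ if and only if $a\le c$ and $b-a\ge d-c$.

We have $F_0(u)\prec F_0(x)$ for $u<x$. Hence $F_0$ is strictly $ml$-quasiconnected and $E_0=W_0=\{0\}$. Each $F_n$ satisfies $F_n((1-\lambda)u+\lambda v)=(1-\lambda)F_n(u)+\lambda F_n(v)$ for $\lambda\in[0,1]$, so it is $ml$-quasiconnected along segments. All the mappings are Lipschitz, and $H(F_n(x),F_0(x))\le\delta_n$. Together with Lemma 2.2(a), this verifies (AHS).

However, both the left endpoint and the length of $F_n(x)$ increase strictly with $x$. Distinct values are therefore incomparable, and
$$E_n=W_n=[0,1]\quad\text{for all }n\ge1.$$

**Remark 2.1.** The gap in [14] is in the proof of Theorem 3.3. The number $\delta$ in (3.17) there depends on $r$, but $r$ is later sent to zero with $\delta$ fixed.

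The next construction will be used twice. Let $D$ be the closed Euclidean unit disc, and for $\theta\in[0,1]$ put
$$p(\theta)=(\cos\theta,\sin\theta),\qquad C(\theta)=\mathrm{conv}\big((D\times\{0\})\cup\{(p(\theta),1)\}\big).$$
Since $p(\theta')$ is an extreme point of $D$, the fibre of $C(\theta)$ over $p(\theta')$ is $[0,1]$ if $\theta'=\theta$, and $\{0\}$ otherwise. For $s\in D$, put
$$P(s)=[0,2+s_1]\times[0,2+s_2]\times[0,2-s_1-s_2].$$

**Lemma 2.4.** *Let $Y=\mathbb R^3$ with the maximum norm, $K=\mathbb R^3_+$ and $\mathbf 1=(1,1,1)$. Let $S$ be convex, $s:S\to D$ affine and $c:S\to\mathbb R$ strictly convex. Then $F(x)=c(x)\mathbf 1+P(s(x))$ is strictly $ml$-quasiconnected, and*
$$E(F,S)=W(F,S)=\{x\in S:\ c(x)\le c(u)\text{ for all }u\in S\text{ with }s(u)=s(x)\}.$$

*Proof.* The side lengths of $P(s)$ have sum $6$. So a translate of $P(s)$ lies in $P(s')$ only if $s=s'$ and the translation is zero. Thus $F(u)\preceq F(x)$ means that $s(u)=s(x)$ and $c(u)\le c(x)$, and $\prec$ corresponds to strict inequality. This gives the formula.

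Suppose that $u\ne v$, $A-k_0\subseteq F(u)$ and $A-k_1\subseteq F(v)$ with $k_0,k_1\in K$. Let $0<\lambda<1$, $x=(1-\lambda)u+\lambda v$ and $\beta=(1-\lambda)c(u)+\lambda c(v)-c(x)>0$. Then
$$A-(1-\lambda)k_0-\lambda k_1\subseteq(1-\lambda)F(u)+\lambda F(v)=F(x)+\beta\mathbf 1,$$
so $F(x)\prec A$. □

**Example 2.2.** We adapt the classical cone example of a nonclosed efficient set [20]. In Lemma 2.4, take $S=C(0)$, with points $(s,w)$, and $c(s,w)=|s|^2+(w-1)^2$. The constant sequence $(F_n,S_n)=(F,S)$ satisfies (AHS). The points $(p(\theta),0)$, $0<\theta\le1$, are minimal, but their limit $(p(0),0)$ is not weak minimal. Hence $E_0=W_0$ is not closed, and no sequence of sets converges to it. A closure is therefore unavoidable in the theorems below.

## 3. Approximation of Set Optimization Problems

**Definition 3.1.** Let $(F,S)$ and $(F',S')$ be problems and $\delta>0$. Points $x\in S$ and $x'\in S'$ are *partners* if
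$$\|x-x'\|\le\delta\quad\text{and}\quad\Delta(F(x),F'(x'))\le\delta.$$
We call $(F',S')$ a *$\delta$-approximation* of $(F,S)$ if every point of norm at most $1/\delta$ in either feasible set has a partner in the other. It is a *uniform $\delta$-approximation* if all points of both sets have partners.

By Lemma 2.1(a), if $u',x'$ are partners of $u,x$, then
$$|\sigma(F(u),F(x))-\sigma(F'(u'),F'(x'))|\le2\delta.\tag{3.1}$$

**Proposition 3.1.** *Let $\dim X<\infty$, $S,S_n\subseteq\Omega$, $S_n\xrightarrow{PK}S$ and $\sup_{x\in\Omega}\Delta(F_n(x),F_0(x))\to0$. Let $F_0$ be continuous relative to $\Omega$ at each point of $S$. Then there are $\delta_n\to0$ such that $(F_n,S_n)$ is a $\delta_n$-approximation of $(F_0,S)$ for all large $n$.*

*Proof.* By a diagonal argument, it suffices to treat a fixed $\delta>0$. Suppose that, along a subsequence, a point $x_n$ of norm at most $1/\delta$ has no partner. We may assume that $x_n\to x$, and that either always $x_n\in S_n$ or always $x_n\in S$. In both cases $x\in S$, since $S=\mathrm{Ls}S_n$ is closed.

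In the first case, $\Delta(F_n(x_n),F_0(x))\to0$, so $x$ is eventually a partner of $x_n$. In the second case, choose $y_n\in S_n$ with $y_n\to x$. Then $\Delta(F_n(y_n),F_0(x_n))\to0$, so $y_n$ is eventually a partner of $x_n$. Both cases are contradictory. □

Our first construction turns upper estimates for the distance to an unknown set into an approximation of that set. For $M\subseteq X$, $r:M\to[0,\infty]$ and $\delta>0$, define
$$\Phi(M,r,\delta)=\Big\{x\in M:\ r(x)<\infty,\ \ r(x)\le r(y)+\tfrac12\|x-y\|+\delta\ \text{ for all }y\in M\Big\}.$$

**Lemma 3.1.** *Let $E\subseteq X$ satisfy $d(x,E)\le r(x)$ for all $x\in M$. Put $Z=\Phi(M,r,\delta)$ and $\rho(z)=\inf_{y\in M}(\|y-z\|+2r(y))$. Then, for every $z\in X$,*

(a) *$d(z,Z)\le\rho(z)$;*

(b) *$2d(x,E)\le\|x-z\|+\rho(z)+2\delta$ for all $x\in Z$.*

*Proof.* (a) Start from any $y_0\in M$ with $r(y_0)<\infty$. As long as $y_i\notin Z$, choose $y_{i+1}\in M$ with
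$$r(y_{i+1})+\tfrac12\|y_i-y_{i+1}\|+\delta<r(y_i).$$
Since $r\ge0$, the process stops at some $y_m\in Z$. Summation gives $\|y_m-y_0\|\le2r(y_0)$, so $d(z,Z)\le\|y_0-z\|+2r(y_0)$.

(b) For every $y\in M$, we have $2d(x,E)\le2r(x)\le2r(y)+\|x-z\|+\|z-y\|+2\delta$. Take the infimum over $y$. □

The second construction removes unwanted solutions by enlarging values. Let $(F,S)$ be a problem, $\delta>0$, $\kappa>2$, and let $g:S\to[0,\infty)$ be $1$-Lipschitz. Suppose that
$$\eta=\delta+\sup_{x\in S}\ \inf_{u\in Q^{2\delta}(x)}g(u)\tag{3.2}$$
is finite. The *enlargement of $F$ determined by $(g,\delta,\kappa)$* is
$$G(x)=F(x)+t(x)\mathbb B_Y,\qquad t(x)=\kappa\min\big\{\delta,\ \max\{0,\eta+\delta-g(x)\}\big\}.\tag{3.3}$$
The radius $t$ is $\kappa$-Lipschitz, and $0\le t\le\kappa\delta$.

**Lemma 3.2.** *If $F$ has closed convex values, then*
$$\{x\in E(F,S):g(x)=0\}\subseteq E(G,S)\subseteq W(G,S)\subseteq\{x\in S:g(x)<\eta+\delta\}.$$

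*Proof.* Let $x\in E(F,S)$ with $g(x)=0$, so that $t(x)=\kappa\delta$. Suppose that $G(x)-k\subseteq G(u)$ with $k\in K$. Then
$$F(x)-k+\kappa\delta\mathbb B_Y\subseteq G(u)\subseteq F(u)+\kappa\delta\mathbb B_Y.\tag{3.4}$$
Lemma 2.3 gives $F(x)-k\subseteq F(u)$. By minimality $F(u)=F(x)$, and hence $k=\mathbf 0$. Now (3.4) shows that $G(u)=G(x)$. Thus $x\in E(G,S)$.

Next, let $g(x)\ge\eta+\delta$, so that $t(x)=0$. By (3.2), some $u\in Q^{2\delta}(x)$ has $g(u)<\eta$. Then $t(u)=\kappa\delta>\sigma(F(u),F(x))$, and Lemma 2.1(c) gives $G(u)\prec G(x)$. Thus $x\notin W(G,S)$. □

## 4. Convergence for Solution Sets

**Assumption 4.1.**

(a) $\dim X<\infty$, $S$ is closed, and $F_0$ is continuous on $S$ with compact values.

(b) Every level set of $(F_0,S)$ is connected.

(c) The strict minimal solutions of $(F_0,S)$ are dense in $E_0$.

(d) $(F_n,S_n)$ is a $\delta_n$-approximation of $(F_0,S)$, and $\delta_n\to0$.

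The feasible sets and the level sets may be unbounded, and $E_0$ may be empty. The next assumption is used only where it is mentioned.

**Assumption 4.2.** For $n\ge1$, every level set of $(F_n,S_n)$ is connected, and every bounded one meets $E_n$.

For $x\in S_n$, call $r>0$ an *isolating radius at $x$* if
$$\|x\|+r\le1/\delta_n\quad\text{and}\quad\big|\,\|u-x\|-r\,\big|>\delta_n\ \text{ for all }u\in Q_n^{2\delta_n}(x).$$
Let $r_n(x)\in[0,\infty]$ be the infimum of these radii. It depends only on $F_n$, $S_n$ and $\delta_n$.

**Lemma 4.1.** *Let Assumption 4.1 hold.*

(a) *$d(x,E_0)\le r_n(x)$ for all $x\in S_n$.*

(b) *If $z$ is a strict minimal solution of $(F_0,S)$, $x_n\in S_n$ and $x_n\to z$, then $r_n(x_n)\to0$.*

*Proof.* (a) Let $r$ be an isolating radius at $x$, and let $U$ be the open ball with centre $x$ and radius $r$. Taking $u=x$ in the definition gives $r>\delta_n$. Hence $x$ has a partner $x'\in S\cap U$.

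Suppose that $u'\in Q_0(x')\cap\partial U$. Then $\|u'\|\le1/\delta_n$, so $u'$ has a partner $u\in S_n$. By (3.1), $u\in Q_n^{2\delta_n}(x)$. But $|\,\|u-x\|-r\,|\le\delta_n$, a contradiction. Lemma 2.2(b) now shows that $E_0$ meets $U$.

(b) Fix $r>0$ and suppose that it is not an isolating radius at $x_n$ for infinitely many $n$. Since $\|x_n\|+r\le1/\delta_n$ eventually, there are, along a subsequence, $u_n\in Q_n^{2\delta_n}(x_n)$ with $\|u_n-x_n\|\to r$. We may assume that $u_n\to u$, so $\|u-z\|=r$.

For large $n$, the points $u_n,x_n$ have partners $u_n',x_n'\in S$, and (3.1) gives $\sigma(F_0(u_n'),F_0(x_n'))\le4\delta_n$. In the limit, $u\in S$ and $\sigma(F_0(u),F_0(z))=0$. By Lemma 2.1(b), $u\in Q_0(z)=\{z\}$, a contradiction. □

**Theorem 4.1.** *Let Assumption 4.1 hold.*

(a) *If $M_n\subseteq S_n$ and $E_0\subseteq\mathrm{Li}M_n$, then $\Phi(M_n,r_n,\delta_n)\xrightarrow{PK}\mathrm{cl}E_0$. In particular, this holds for $M_n=S_n$.*

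(b) *If Assumption 4.2 also holds, then $\mathrm{cl}E_0\subseteq\mathrm{Li}E_n\subseteq\mathrm{Li}W_n$.*

*Proof.* (a) Put $Z_n=\Phi(M_n,r_n,\delta_n)$. If $E_0=\emptyset$, then $r_n\equiv\infty$ by Lemma 4.1(a), and $Z_n=\emptyset$. So let $E_0\ne\emptyset$.

By Lemma 4.1(a), Lemma 3.1 applies with $E=E_0$. Denote its function $\rho$ by $\rho_n$. For every strict minimal solution $z$, Lemma 4.1(b) and $z\in\mathrm{Li}M_n$ give $\rho_n(z)\to0$. Thus $z\in\mathrm{Li}Z_n$, and by density $\mathrm{cl}E_0\subseteq\mathrm{Li}Z_n$.

If $x\in\mathrm{Ls}Z_n$, then Lemma 3.1(b) gives $2d(x,E_0)\le\|x-z\|$ for every such $z$. By density, $2d(x,E_0)\le d(x,E_0)$. Hence $x\in\mathrm{cl}E_0$.

(b) Let $z$ be a strict minimal solution and, for large $n$, let $x_n\in S_n$ be a partner of $z$. If $r$ is an isolating radius at $x_n$, then the connected set $Q_n(x_n)$ contains $x_n$ and misses the sphere of radius $r$ about $x_n$. It therefore lies inside that sphere, and so it meets $E_n$. Hence $d(x_n,E_n)\le r_n(x_n)\to0$. The assertion follows by density. □

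We now come to the main result.

**Theorem 4.2.** *Let Assumptions 4.1 and 4.2 hold, let $F_n$ have closed convex values for $n\ge1$, and let $\kappa>2$. Put*
$$Z_n=\Phi(E_n,r_n,\delta_n),\qquad g_n(x)=\min\Big\{d(x,Z_n),\ \frac1{1+\|x\|}\Big\}.$$
*Let $G_n=F_n+t_n\mathbb B_Y$ be the enlargement of $F_n$ determined by $(g_n,\delta_n,\kappa)$. Then $t_n$ is Lipschitz, depends only on $(F_n,S_n,\delta_n,\kappa)$, and satisfies $0\le t_n\le\kappa\delta_n$. Moreover,*
$$E(G_n,S_n)\xrightarrow{PK}\mathrm{cl}E_0\qquad\text{and}\qquad W(G_n,S_n)\xrightarrow{PK}\mathrm{cl}E_0.$$

*Proof.* The function $g_n$ is $1$-Lipschitz with values in $[0,1]$. So the number $\eta_n$ given by (3.2) is finite, and the statements about $t_n$ follow from (3.3). Theorem 4.1 gives $Z_n\xrightarrow{PK}\mathrm{cl}E_0$.

We claim that $\eta_n\to0$. Fix $R>0$ and put
$$\alpha_n=\sup\{d(z,Z_n):z\in E_0,\ \|z\|\le R+1\},$$
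with $\alpha_n=0$ if there is no such $z$. The $1$-Lipschitz functions $d(\cdot,Z_n)$ tend to zero pointwise on this totally bounded set. Hence $\alpha_n\to0$.

Take $n$ so large that $R+1\le1/\delta_n$, and let $x\in S_n$. If $\|x\|\ge R$, then $u=x$ lies in $Q_n^{2\delta_n}(x)$ and $g_n(u)\le1/(1+R)$.

If $\|x\|<R$, then $x$ has a partner $x'\in S$ with $\|x'\|<R+1$. By Lemma 2.2(b), there is $u'\in Q_0(x')$ such that either $\|u'\|=R+1$, or $u'\in E_0$ and $\|u'\|<R+1$. Let $u\in S_n$ be a partner of $u'$. By (3.1), $u\in Q_n^{2\delta_n}(x)$. In the first case $\|u\|\ge R$, so $g_n(u)\le1/(1+R)$. In the second case $g_n(u)\le\delta_n+\alpha_n$. Consequently,
$$\eta_n\le\delta_n+\max\{1/(1+R),\ \delta_n+\alpha_n\}.$$
Letting $n\to\infty$ and then $R\to\infty$ proves the claim.

By Lemma 3.2,
$$Z_n\subseteq E(G_n,S_n)\subseteq W(G_n,S_n)\subseteq\{x\in S_n:g_n(x)<\eta_n+\delta_n\}.$$
The first inclusion gives $\mathrm{cl}E_0\subseteq\mathrm{Li}E(G_n,S_n)$. Suppose that, along a subsequence, $x_n\in W(G_n,S_n)$ and $x_n\to x$. Then $g_n(x_n)\to0$. Since $(x_n)$ is bounded, this forces $d(x_n,Z_n)\to0$. Hence $x\in\mathrm{Ls}Z_n=\mathrm{cl}E_0$, and both limits follow. □

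**Corollary 4.1.** *Under (AHS), one has $E_0\subseteq\mathrm{Li}E_n$ and $W_0\subseteq\mathrm{Li}W_n$. After finitely many indices are discarded, numbers $\delta_n$ as in Assumption 4.1(d) exist. For any such numbers and any $\kappa>2$,*
$$E(G_n,S_n)\xrightarrow{PK}\mathrm{cl}E_0\qquad\text{and}\qquad W(G_n,S_n)\xrightarrow{PK}\mathrm{cl}W_0.$$

*Proof.* The set $S=\mathrm{Li}S_n$ is closed, and Proposition 3.1 supplies $\delta_n$. Taking $A=F_n(x)$ in Definition 2.3 shows that all level sets are connected for $n\ge0$. If $Q_0(x)\ne\{x\}$, strict $ml$-quasiconnectedness gives $v\in S$ with $F_0(v)\prec F_0(x)$. Thus every point of $W_0$ is strict minimal and $W_0=E_0$, as observed in [14, Lemmas 2.7 and 2.8]. Theorems 4.1 and 4.2 apply. □

**Remark 4.1.** Compared with [14, Theorem 4.2], Theorem 4.2 needs no Lipschitz condition, no continuity of $F_n$ and no closedness of $S_n$. Connectedness is required only for level sets, rather than for all sets $\{u:F_n(u)\preceq A\}$. Strict $ml$-quasiconnectedness is reduced to Assumption 4.1(b) and (c). Theorem 4.1(a) applies even to finite grids $S_n$ and nonconvex values.

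**Proposition 4.1.** *In Example 2.1, let $0\le\kappa<2$ and let $t_n:[0,1]\to[0,\kappa\delta_n]$ be any continuous functions. Then $E(F_n+t_n\mathbb B_Y,S_n)$ meets $[1-\kappa/2,1]$ for every $n$. Hence neither solution set of the enlarged problems converges to $E_0=\{0\}$.*

*Proof.* By Lemma 2.2(a), the level set of the enlarged mapping at $x=1$ contains a minimal solution $u$. Comparing the lengths of the two intervals gives $1+\delta_n(2u-1)+\kappa\delta_n\ge1+\delta_n$, that is, $u\ge1-\kappa/2$. □

Thus the threshold $2$ is sharp, even under (AHS). We make no claim for $\kappa=2$.

**Remark 4.2.** Information on the error is also necessary, as in Bakushinskii's theorem for ill-posed problems [21]. Suppose that a set $\mathcal R(F_n,S_n)$, depending only on the perturbed problem, converged to $\mathrm{cl}E_0$ whenever the hypotheses of Theorem 4.2 hold. Each $(F_m,[0,1])$ of Example 2.1 is itself an admissible limit problem. Constant sequences therefore force $\mathrm{cl}\,\mathcal R(F_m,[0,1])=[0,1]$ for every $m\ge1$. These sets do not converge to $\{0\}$.

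The radius in Theorem 4.2 depends on the whole perturbed problem. On compact sets, when the paths in the strict form of Definition 2.3 are segments, it can be computed from the single value $F_n(x)$. Fix $\xi\in Y^*$ with $\|\xi\|=1$ and $\xi\ge0$ on $K$, and put $\varphi(A)=\inf_A\xi$. Since $\xi>0$ on $\mathrm{int}K$, the definitions give
$$|\varphi(A)-\varphi(B)|\le\Delta(A,B),\qquad A\prec B\ \Rightarrow\ \varphi(A)<\varphi(B).\tag{4.1}$$

**Theorem 4.3.** *Let $\dim Y<\infty$. Assume that*

(i) *for $n\ge0$, $S_n$ is compact and $F_n$ is continuous with compact values;*

(ii) *$S$ is convex, and $F_0(\frac{u+x}2)\prec F_0(x)$ whenever $x\in S$ and $u\in Q_0(x)\setminus\{x\}$;*

(iii) *$(F_n,S_n)$ is a uniform $\delta_n$-approximation of $(F_0,S)$, and $\tau_n>0$ satisfies $\tau_n\to0$ and $\delta_n/\tau_n\to0$.*

*Put $G_n(x)=F_n(x)+t_n(x)\mathbb B_Y$ with $t_n(x)=\tau_n\exp(-\varphi(F_n(x)))$. Then $E(G_n,S_n)\xrightarrow{PK}\mathrm{cl}E_0$ and $W(G_n,S_n)\xrightarrow{PK}\mathrm{cl}E_0$.*

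*Proof.* By (4.1), $\sup_{S_n}t_n\to0$, and each $G_n$ is continuous with compact values.

Let $z\in E_0$. By (ii), $Q_0(z)=\{z\}$. Let $x_n\in S_n$ be a partner of $z$. Lemma 2.2(a) gives $u_n\in E(G_n,S_n)$ with $G_n(u_n)\preceq G_n(x_n)$. For a partner $u_n'\in S$ of $u_n$, we obtain
$$\sigma(F_0(u_n'),F_0(z))\le t_n(u_n)+2\delta_n\to0.$$
Every cluster point of $(u_n')$ lies in $Q_0(z)$. As $S$ is compact, $u_n\to z$. This proves lower convergence.

Suppose that, along a subsequence, $x_n\in W(G_n,S_n)$ and $x_n\to x\notin\mathrm{cl}E_0$. Choose partners $x_n'\in S$ and points $z_n\in Q_0(x_n')\cap E_0$. We may assume that $z_n\to z$. Then $z\in Q_0(x)\setminus\{x\}$. By (ii), $(x_n'+z_n)/2\in Q_0(x_n')$, so a partner $m_n$ of this midpoint lies in $Q_n^{2\delta_n}(x_n)$. By (4.1) and (ii),
$$\lim\varphi(F_n(m_n))=\varphi\big(F_0(\tfrac{x+z}2)\big)<\varphi(F_0(x))=\lim\varphi(F_n(x_n)).$$
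Since $\delta_n/\tau_n\to0$, we have $t_n(m_n)-t_n(x_n)>2\delta_n$ for large $n$. Lemma 2.1(c) yields $G_n(m_n)\prec G_n(x_n)$, a contradiction. □

**Example 4.1.** In Example 2.1, take $\xi(y)=y$ and $\tau_n=\sqrt{\delta_n}$. For large $n$, the left endpoint of $G_n(x)$ increases strictly with $x$, while its length decreases. Hence $E(G_n,S_n)=W(G_n,S_n)=\{0\}$, whereas $E_n=W_n=[0,1]$.

## 5. Convergence in General Normed Spaces

A problem has the *domination property* if each of its level sets contains a minimal solution. For such a problem $(F_0,S)$, define
$$\omega(\varepsilon)=\sup_{z\in E_0}\ \inf_{x\in S}\ \sup_{u\in Q_0^\varepsilon(x)}\|u-z\|,\qquad\varepsilon>0.$$
Given a uniform $\delta$-approximation $(F_1,S_1)$, put
$$\bar r(x)=\delta+\sup\{\|u-x\|:u\in Q_1^{2\delta}(x)\},\qquad x\in S_1.$$

**Theorem 5.1.** *Let $X$ and $Y$ be arbitrary normed spaces, and let $(F_0,S)$ have the domination property. In (a) and (b), let $(F_1,S_1)$ be a uniform $\delta$-approximation and assume that $\omega(4\delta)<\infty$.*

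(a) *If $M\subseteq S_1$ meets every level set of $(F_1,S_1)$, for instance if $M=S_1$, then*
$$H\big(\Phi(M,\bar r,\delta),E_0\big)\le5\omega(4\delta)+9\delta.$$

(b) *Let $(F_1,S_1)$ have closed convex values and the domination property. Let $\kappa>2$ and $Z=\Phi(E_1,\bar r,\delta)$, and let $G$ be the enlargement of $F_1$ determined by $(d(\cdot,Z),\delta,\kappa)$. Then*
$$\max\big\{H(E(G,S_1),E_0),\ H(W(G,S_1),E_0)\big\}\le10\omega(4\delta)+19\delta.$$

(c) *If $0<\varepsilon<\delta$ and $0<a<\omega(\varepsilon)$, then there is a Lipschitz function $t:S\to[0,\delta]$ with $H(E(F_0+t\mathbb B_Y,S),E_0)\ge a$.*

(d) *Let $S$ be compact and let $F_0$ be continuous with compact values. Then $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$ if and only if the strict minimal solutions are dense in $E_0$.*

*Proof.* (a) Let $x\in S_1$. Choose a partner $x'\in S$, a point $z\in Q_0(x')\cap E_0$, and a partner $u\in S_1$ of $z$. By (3.1),
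$$u\in Q_1^{2\delta}(x)\quad\text{and}\quad\|u-z\|\le\delta.\tag{5.1}$$
Hence $d(x,E_0)\le\bar r(x)$, and Lemma 3.1 applies.

Now let $z\in E_0$ be arbitrary and $a>\omega(4\delta)$. Choose $x'\in S$ with $Q_0^{4\delta}(x')\subseteq z+a\mathbb B_X$, a partner $x\in S_1$, and $y\in M\cap Q_1(x)$. By Lemma 2.1(a) and (3.1),
$$Q_1^{2\delta}(y)\subseteq Q_1^{2\delta}(x)\subseteq z+(a+\delta)\mathbb B_X.$$
Thus $\|y-z\|\le a+\delta$ and $\bar r(y)\le2a+3\delta$. Letting $a\downarrow\omega(4\delta)$, we get
$$d(z,\Phi(M,\bar r,\delta))\le\rho(z)\le5\omega(4\delta)+7\delta.\tag{5.2}$$
Taking the infimum over $z\in E_0$ in Lemma 3.1(b) gives $d(x,E_0)\le5\omega(4\delta)+9\delta$ for all $x\in\Phi(M,\bar r,\delta)$.

(b) Apply (a) with $M=E_1$. By (5.1) and (5.2), the number in (3.2) satisfies $\eta\le5\omega(4\delta)+9\delta$. By Lemma 3.2, both solution sets of $G$ contain $Z$ and lie within $\eta+\delta$ of $Z$. Adding the bound in (a) proves the estimate.

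(c) Choose $a'\in(a,\omega(\varepsilon))$. There is $z\in E_0$ such that every $Q_0^\varepsilon(x)$ contains a point outside $z+a'\mathbb B_X$. Take a Lipschitz function $t$ with values in $[0,\delta]$ that vanishes on $z+a\mathbb B_X$ and equals $\delta$ outside $z+a'\mathbb B_X$. By Lemma 2.1(c), no point of $z+a\mathbb B_X$ is weak minimal for $F_0+t\mathbb B_Y$.

(d) Suppose that the strict minimal solutions are dense, and let $a>0$. Choose finitely many of them, $z_1,\dots,z_m$, forming an $a$-net of $E_0$. The compact sets $Q_0^\varepsilon(z_i)$ decrease to $\{z_i\}$ as $\varepsilon\downarrow0$. So they lie in $z_i+a\mathbb B_X$ for small $\varepsilon$, and then $\omega(\varepsilon)\le2a$.

Conversely, suppose that $\omega(\varepsilon)\to0$. Let $O_m$ be the interior, relative to $\mathrm{cl}E_0$, of $\{y\in\mathrm{cl}E_0:\operatorname{diam}Q_0(y)\le1/m\}$. Given $z\in E_0$ and $0<a<1/(2m)$, choose $\varepsilon>0$ and $x\in S$ with $Q_0^\varepsilon(x)\subseteq z+a\mathbb B_X$. Take $z'\in Q_0(x)\cap E_0$. By continuity, $Q_0(y)\subseteq Q_0^\varepsilon(x)$ for all $y\in S$ near $z'$. Hence $z'\in O_m$ and $\|z'-z\|\le a$, so $O_m$ is dense in $\mathrm{cl}E_0$. By Baire's theorem, $\bigcap_mO_m$ is dense as well, and it consists of strict minimal solutions. □

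**Remark 5.1.** Whenever $\omega(\varepsilon)\to0$, parts (a) and (b) give Hausdorff convergence as $\delta\to0$, without connectedness or finite dimensionality. The constructions do not use $\omega$.

In (c), $(F_0,S)$ is a uniform $\delta$-approximation both of itself and of $(F_0+t\mathbb B_Y,S)$. Any set produced from these data has error at least $a/2$ for one of the two problems. If $S$ is compact, $\dim Y<\infty$ and $F_0$ is continuous with compact convex values, the second problem has the same properties. Within this class, the worst-case error of every method at the data $(F_0,S,\delta)$ is therefore at least $\frac12\omega(\delta/2)$. So the term $\omega(4\delta)$ is optimal up to constant factors in the error and in $\delta$.

Finally, we show that strict $ml$-quasiconnectedness is not enough in infinite dimensions. We use two classical facts.

- Every infinite-dimensional Banach space contains a normalized basic sequence [22, Theorem 1.a.5]. On its closed linear span, the coordinate functionals are uniformly bounded and the coordinates of each vector tend to zero.
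- Let $\mathcal L$ be the compact metric space of nonempty compact subsets of $[0,1]$, with the metric $H$. By a theorem of Hurewicz, $\{L\in\mathcal L:L\subseteq\mathbb Q\}$ is not Borel [23, Section 27.B].

**Theorem 5.2.** *Let $X$ be an infinite-dimensional Banach space, and let $Y,K$ be as in Lemma 2.4. There are a closed bounded convex set $S\subseteq X$ and a family $\mathcal F$ of Lipschitz, strictly $ml$-quasiconnected mappings on $S$ with compact convex values such that no map $\mathcal R:\mathcal F\times(0,\infty)\to2^X$ satisfies*
$$\mathcal R(F_n,\delta_n)\xrightarrow{PK}\mathrm{cl}E(F_0,S)$$
*whenever $F_0,F_n\in\mathcal F$ and $\sup_{x\in S}H(F_n(x),F_0(x))\le\delta_n\to0$.*

*Proof.* **Step 1: the family.** Let $X_0$ be the closed span of a normalized basic sequence $(b_i)$. Name the coordinates of $x\in X_0$, in order, $s_1,s_2,v_1,w_1,v_2,w_2,\dots$, and put $s=(s_1,s_2)$. Enumerate $\mathbb Q\cap[0,1]$ as $(q_j)_{j\ge1}$. The set
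$$S=\{x\in X_0:\ \|x\|\le2,\ (s,w_j)\in C(q_j)\text{ for all }j\}$$
is closed, bounded and convex. It contains $x_\theta=(\cos\theta)b_1+(\sin\theta)b_2$ for $\theta\in[0,1]$. Choose $\mu>0$ with $|v_j|\le\mu$ on $S$ for all $j$. For $L\in\mathcal L$, define
$$h_L(s)=\min_{\theta\in L}\big(1-\langle s,p(\theta)\rangle\big),$$
$$c_L(x)=2|s|^2+\sum_{j\ge1}2^{-j}\big[v_j^2-2(v_j+\mu)h_L(s)+(w_j-1)^2\big].$$
On $D$, the function $h_L$ vanishes exactly on $p(L)$.

The function $c_{\{\theta\}}$ is the sum of an affine function and the positive definite quadratic form
$$2|s|^2-\langle s,p(\theta)\rangle^2+\sum_{j\ge1}2^{-j}\big[(v_j+\langle s,p(\theta)\rangle)^2+w_j^2\big].$$
Since $v_j+\mu\ge0$, we have $c_L=\max_{\theta\in L}c_{\{\theta\}}$ on $S$, with the maximum attained. Hence $c_L$ is strictly convex. It is also Lipschitz on $S$.

Let $\mathcal F$ consist of the mappings $F_L(x)=c_L(x)\mathbf 1+P(s)$. They have the stated properties by Lemma 2.4. Since $|h_L-h_{L'}|\le H(L,L')$ on $D$,
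$$\sup_{x\in S}H(F_L(x),F_{L'}(x))\le4\mu H(L,L').\tag{5.3}$$

**Step 2: the solutions near $b_1$.** Put $\mathcal N=\{L\in\mathcal L:0\in\mathrm{cl}(L\setminus\mathbb Q)\}$. We claim that
$$b_1\in\mathrm{cl}E(F_L,S)\iff L\in\mathcal N.\tag{5.4}$$

Let $\theta\in L\setminus\mathbb Q$. On the fibre $s=p(\theta)$ of $S$, all $w_j$ vanish and $h_L(s)=0$. Thus $x_\theta$ minimizes $c_L$ on this fibre, and $x_\theta\in E(F_L,S)$ by Lemma 2.4. As $x_\theta\to b_1$ when $\theta\to0$, this proves the implication from right to left.

Conversely, let $x\in E(F_L,S)$ be so close to $b_1$ that $\|x\|<2$ and $w_j<1$ for all $j$. A small change of a single $v_j$ stays in the same fibre of $S$. Minimality therefore gives $v_j=h_L(s)$ for every $j$. Since $v_j\to0$, we get $h_L(s)=0$, so $s=p(\theta)$ for some $\theta\in L$. If $\theta=q_j$, a small increase of $w_j$ would stay in the fibre and decrease $c_L$. Hence $\theta$ is irrational. As $x\to b_1$, we have $\theta\to0$. This proves (5.4).

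**Step 3: the contradiction.** The map $L\mapsto\{0\}\cup\bigcup_{m\ge0}2^{-m}L$ is continuous from $\mathcal L$ to itself. The preimage of $\mathcal N$ is $\{L:L\not\subseteq\mathbb Q\}$. So $\mathcal N$ is not Borel.

Suppose that $\mathcal R$ exists. By compactness of $\mathcal L$, there are Borel maps $\pi_n:\mathcal L\to\mathcal L$ with finite range and $H(\pi_n(L),L)\le1/n$. The functions
$$f_n(L)=d\big(b_1,\mathcal R(F_{\pi_n(L)},4\mu/n)\big)\in[0,\infty]$$
are Borel, because each is constant on the cells of a finite Borel partition. By (5.3), (5.4) and the assumed convergence, $\mathcal N=\{L:f_n(L)\to0\}$. This set is Borel, a contradiction. □

**Remark 5.2.** If $X$ is reflexive, then $c_L$ attains its minimum on every fibre, so all these problems have the domination property. The sequences in Theorem 5.2 then satisfy every hypothesis of Theorem 4.2, and of (AHS), except $\dim X<\infty$. That hypothesis therefore cannot be omitted, whatever correction based on the perturbed problem and its error bound is used.
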